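# A RAY CRITERION FOR SOLVABILITY AND STABILITY OF GENERALIZED VECTOR VARIATIONAL INEQUALITIES WITH HEREDITARILY BOUNDED SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a generalized vector variational inequality in a reflexive Banach space. The mapping is completely upper semi-continuous with nonempty compact convex values, and the constraint set $K$ is finite dimensional or has a barrier cone with nonempty interior. No monotonicity is assumed. We prove that if the solution set is bounded on every closed convex subset of $K$ and nonempty on every ray in $K$, then it is nonempty on every nonempty closed convex subset. Moreover, each of these problems remains solvable under a small completely continuous perturbation of the mapping together with a small Hausdorff perturbation of the constraint set. These hypotheses do not imply the usual coercivity conditions. The proof rests on a finite dimensional formula, valid under the same boundedness hypothesis. It gives the degree of a scalar problem through the Euler characteristic of a set of lines, whenever that set is semialgebraic.

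**Key words:** *generalized vector variational inequalities, nonemptiness and boundedness of the solution set, simultaneous perturbation, degree, Euler characteristic*

**Mathematics Subject Classification:** *49J40; 47H11; 52B45*

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space and $Y\ne\{0\}$ is a real Banach space ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\neq\emptyset$. The space $L(X,Y)$ of continuous linear operators carries the operator norm. A *constraint set* is a nonempty closed convex set, and a *ray* is a set $x+\mathbb R_+d$ with $d\ne0$. For a constraint set $K\subseteq X$ and $F:K\to2^{L(X,Y)}$, we study the problem

$GVVI(F,K)$: find $x\in K$ and $\xi\in F(x)$ with
$$\langle\xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$

Its single-valued form goes back to Giannessi [9]. The scalar case, with $G:K\to2^{X^*}$, is

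$GVI(G,K)$: find $x\in K$ and $\xi\in G(x)$ with
$$\langle\xi,y-x\rangle\ge0,\quad\forall y\in K.$$

The sets of solutions $x$ are written $SOL(F,K)$ and $SOL(G,K)$.

Li and He [15], Wang [24], Luo [17] and Tang and Li [23] showed that coercive scalar problems stay solvable under various perturbations. Liu, Fang and Hu [16] treated the vector problem without monotonicity. They perturbed $F$ and $K$ together, and allowed nonlinear perturbations of $F$ in finite dimensions. Their basic hypotheses require, for some $r>0$ and every $x\in K$ with $\|x\|>r$, one of the following:

- $(C_1)$ some $y\in K$ with $\|y\|<\|x\|$ satisfies $\langle\xi,y-x\rangle\in-\operatorname{int}C$ for all $\xi\in F(x)$;
- $(C_2)$ some $y\in K$ with $\|y\|\le r$ satisfies $\langle\xi,y-x\rangle\in-C$ for all $\xi\in F(x)$.

For pseudomonotone scalar problems, conditions of this kind are also necessary. Crouzeix [4], Daniilidis and Hadjisavvas [5] and He [12] used them to characterize nonempty bounded solution sets, and He deduced stability. See [2] for quasimonotone mappings. Without monotonicity, the results known to us give sufficient conditions, based on coercivity, copositivity, regularity of Jacobians or a nonzero degree [1, 7, 10, 13, 14]. A nonempty bounded solution set on one constraint set no longer gives stability, as $G(x)=x^2$ on $\mathbb R$ shows.

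We ask when the solution set is nonempty and bounded on *all* constraint sets inside $K$, and whether this property alone gives stability. Theorem 4.4 answers both questions in the setting of [16]: $F$ is completely upper semi-continuous with nonempty compact convex values, and $K$ is finite dimensional or its barrier cone has nonempty interior. If all these solution sets are bounded, then solvability has to be checked only on rays, and stability under simultaneous perturbation follows. The theorem covers mappings that violate $(C_1)$ and $(C_2)$ in every norm (Example 4.7).

The main tool is Theorem 3.5. For a finite dimensional scalar problem whose solution sets on all constraint sets in $D$ are bounded, it states that
$$\deg(G,D)=1+(-1)^{\dim D}\chi(\mathcal L).$$
Here $\mathcal L$, assumed semialgebraic, is the set of oriented lines that eventually stay in the relative interior of $D$ and make an obtuse angle with $G$. We prove this by sweeping $D$ with curved cuts, along which the boundedness hypothesis makes the degree continuous from one side.

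Section 2 collects the tools. Section 3 proves the degree formula and derives from it an existence theorem for single-valued mappings. Section 4 treats the vector problem in Banach spaces and gives examples.

## 2 Preliminaries

We write $\bar{\mathbf B}_r$ for the closed ball of radius $r$ about zero, $K^\delta=K+\bar{\mathbf B}_\delta$, and $\operatorname{ri}$ for the relative interior. The recession cone and the barrier cone of $K$ are
$$K_\infty=\{d\mid K+d\subseteq K\},\qquad barr(K)=\{\xi\in X^*\mid\sup_{x\in K}\langle\xi,x\rangle<+\infty\}.$$
Let $C^+=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }C\}$. Each $\lambda\in C^+\setminus\{0\}$ is positive on $\operatorname{int}C$, so
$$SOL(\lambda\circ F,K)\subseteq SOL(F,K).\tag{2.1}$$

**Definition 2.1** (See [16]). A mapping is *completely upper semi-continuous* if it is upper semi-continuous from the weak topology to the norm topology. We require this only on bounded sets. A single-valued mapping of this kind is *completely continuous*.

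Suppose that such a mapping $G$ has compact values in $X^*$. Its graph over a weakly compact set is then compact in the weak$\times$norm topology, and $(x,\xi)\mapsto\langle\xi,y-x\rangle$ is continuous on that graph. If $x_k\rightharpoonup x$ and $\xi_k\in G(x_k)$, a subsequence of $\{\xi_k\}$ converges in norm to a point of $G(x)$.

**Definition 2.2.** $K$ satisfies *condition* $(W)$ if there are $c\ge0$ and a continuous linear mapping $S$ from $X$ to a finite dimensional Euclidean space such that
$$\|x\|\le c+|Sx|,\quad\forall x\in K.$$

Condition $(W)$ passes to subsets and holds when $K$ is finite dimensional. It also holds when $\operatorname{int}barr(K)\ne\emptyset$, the assumption used in [12, 16]. Indeed, the support function of $K$ is bounded above near an interior point $s$ of its domain. Hence $\langle s,x\rangle+\rho\|x\|$ is bounded above on $K$ for some $\rho>0$.

**Definition 2.3.** The solution sets are *hereditarily bounded* on $K$ if $SOL(F,D)$ is bounded, possibly empty, for every constraint set $D\subseteq K$.

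**Lemma 2.4.** *The solution sets are hereditarily bounded on $K$ if and only if the following holds.*

$(C_0)$ *Whenever $x_k\in K$, $\xi_k\in F(x_k)$ and $\|x_k\|\to\infty$, there are an index $k$ and a point $y\in co\{x_1,x_2,\dots\}$ with $\langle\xi_k,y-x_k\rangle\in-\operatorname{int}C$.*

*Proof.* An unbounded solution set contains a sequence violating $(C_0)$. Conversely, all terms of a violating sequence solve the problem on its closed convex hull. □

For the rest of this section, $E$ is a finite dimensional Euclidean space identified with its dual, and $\Pi_D$ is the projection onto a constraint set $D\subseteq E$. The mapping $G$ is upper semi-continuous with nonempty compact convex values in $E$. It is defined on a closed set containing all constraint sets considered. The normal map [20]
$$\mathcal N_{G,D}(z)=G(\Pi_Dz)+z-\Pi_Dz$$
has the same properties, and $\Pi_D$ maps its zeros onto $SOL(G,D)$. The Brouwer degree extends to such mappings, with the existence, additivity, excision and homotopy properties [3, 18].

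**Definition 2.5** (Compare [7, 14]). Let $U\subseteq E$ be open with $SOL(G,D)\cap U$ compact. The zeros of $\mathcal N_{G,D}$ in $\Pi_D^{-1}(U)$ form a compact set. Let $O$ be a bounded open neighborhood of this set with closure in $\Pi_D^{-1}(U)$. We define $\deg(G,D,U)$ as the degree of $\mathcal N_{G,D}$ on $O$ at zero. If $SOL(G,D)$ is bounded, we put
$$\deg(G,D)=\deg(G,D,E),\qquad\mu(D)=1-\deg(G,D).$$

**Lemma 2.6.**

(i) *If $\deg(G,D,U)\neq0$, then $U$ contains a solution. The degree is additive over disjoint open sets and does not change when $U$ is shrunk around its solutions. It depends only on $D\cap U$ and on the restriction of $G$ to this set.*

(ii) *If $D$ is bounded, then $\mu(D)=0$.*

(iii) *Let $D_k\to D$ in the Painlevé–Kuratowski sense, and let $q_k$ be continuous mappings tending to zero uniformly on bounded sets. Suppose that $SOL(G,D)\cap U$ and all $SOL(G+q_k,D_k)\cap U$ lie in one compact set $Z\subseteq U$. Then $\deg(G+q_k,D_k,U)=\deg(G,D,U)$ for large $k$.*

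*Proof.* Part (i) follows from the properties of the degree and the local nature of normal cones. In (ii), the normal map is a bounded perturbation of the identity.

In (iii), $\Pi_{D_k}\to\Pi_D$ uniformly on bounded sets [21, Chapter 4]. Choose a bounded open set $U'\supseteq Z$ with closure in $U$. For $\rho$ large, the set $O=\{z\mid|z|<\rho,\ \Pi_Dz\in U'\}$ serves in Definition 2.5 for $(G,D)$ and for all $(G+q_k,D_k)$ with $k$ large. Suppose that the linear homotopy between the two normal maps had a zero on $\partial O$ for infinitely many $k$. Upper semi-continuity and convexity of the values would then give a zero of $\mathcal N_{G,D}$ on $\partial O$, which is impossible. □

The next lemma uses the identity for projections that underlies the additivity of curvature measures [22, Chapter 4].

**Lemma 2.7.** *Let $D_1$, $D_2$ and $D=D_1\cup D_2$ be constraint sets, and put $D_0=D_1\cap D_2$. If the solution sets on these four sets are bounded, then*
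$$\mu(D)+\mu(D_0)=\mu(D_1)+\mu(D_2).$$

*Proof.* Suppose that $x=\Pi_Dz\in D_1$, so that $\Pi_{D_1}z=x$. Put $y=\Pi_{D_2}z$. The segment $[x,y]\subseteq D$ contains a point $w\in D_0$, and $|z-w|\le\max\{|z-x|,|z-y|\}=|z-y|$. Hence $w=y$ and $\Pi_{D_0}z=\Pi_{D_2}z$. The case $x\in D_2$ is symmetric. Thus $E$ is the union of two closed sets, on which the pair $(\Pi_D,\Pi_{D_0})$ equals $(\Pi_{D_1},\Pi_{D_2})$ and $(\Pi_{D_2},\Pi_{D_1})$ respectively.

Let $O$ be an open ball containing the zeros of the four normal maps. A partition of unity gives a smooth $g$ with $g(x)\in co\,G(D\cap(x+\bar{\mathbf B}_\varepsilon))$ for $x\in D$. For small $\varepsilon$, replacing $G$ by $g$ preserves the four degrees on $O$, by the homotopy argument of Lemma 2.6(iii). The new normal maps are locally Lipschitz, so each degree equals
$$\int_O\phi(\mathcal N(z))\det\mathcal N'(z)\,dz$$
for one continuous $\phi$ with integral one and small support about zero [8]. Two Lipschitz mappings have the same derivative almost everywhere on the set where they coincide. So the required identity holds almost everywhere for the integrands. □

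We denote by $\chi$ the additive Euler characteristic of semialgebraic sets. It equals $(-1)^k$ on an open $k$-cell and $0$ on the empty set. Let $h$ be a *step function* on an open interval $I$: there are $t_1<\dots<t_n$ in $I$ such that $h$ takes constant values $h_0,\dots,h_n$ on the complementary open intervals. Put
$$\int_Ih\,d\chi=\sum_{i=1}^nh(t_i)-\sum_{i=0}^nh_i.$$

**Lemma 2.8** (See [6, Chapter 4]). *If $\pi:A\to I$ is a semialgebraic mapping, then $h(t)=\chi(\pi^{-1}(t))$ is a step function and $\chi(A)=\int_Ih\,d\chi$.*

**Lemma 2.9.** *Let $f:I\to\mathbb Z$ be left continuous, let $g:I\to\mathbb Z$ be right continuous, and let $a\in\mathbb Z$. Suppose that $h=f+g-a$ is a step function. Then $f$ has a constant value $f_*$ near the right end of $I$, $g$ has a constant value $g_*$ near the left end, and*
$$\int_Ih\,d\chi=a-f_*-g_*.$$

*Proof.* On an open interval where $h=h_i$, both $f$ and $g$ are continuous from both sides. So they are constants $f_i$ and $g_i$ there. Now sum $h(t_i)=f_{i-1}+g_i-a$ and subtract the sum of $h_i=f_i+g_i-a$. □

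## 3 Results for GVI(G, D) with D Being Cut

In this section $E$, $G$ and $\mu$ are as above. We compute $\mu(D)$ by sweeping $D$, in the manner of Hadwiger's construction of the Euler characteristic [11]. The difficulty is that the bounds on the solution sets depend on the constraint set, so solutions might escape to infinity as the cut moves.

**Definition 3.1.** A constraint set $D\subseteq E$ is *admissible* for $G$ if $SOL(G,D')$ is bounded for every constraint set $D'\subseteq D$ that meets $\operatorname{ri}D$.

An oriented line is a pair $(y,d)$ with $|d|=1$ and $\langle y,d\rangle=0$. We denote by $\mathcal L(G,D)$ the set of oriented lines such that, for all large $t$,
$$y+td\in\operatorname{ri}D\quad\text{and}\quad\langle\xi,d\rangle<0,\ \ \forall\xi\in G(y+td).$$

If $D'\subseteq D$ meets $\operatorname{ri}D$, then $\operatorname{ri}D'\subseteq\operatorname{ri}D$. So admissibility passes from $D$ to $D'$.

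**Lemma 3.2.** *Let $D$ be admissible. Let $\varphi_k$ be differentiable convex functions on an open convex set containing $D$, all negative at one point $y_0\in\operatorname{ri}D$. Let $x_k\in SOL(G,D\cap\{\varphi_k\le0\})$ and*
$$H_k=\{y\mid\varphi_k(x_k)+\langle\nabla\varphi_k(x_k),y-x_k\rangle\le0\}.$$
*Suppose that for each $j$,*
$$x_j\in H_k\ \text{ and }\ x_k\in H_j\quad\text{for all large }k.\tag{3.1}$$
*Then $|x_k|$ does not tend to infinity.*

*Proof.* By Slater's condition there are $\xi_k\in G(x_k)$ and $\beta_k\ge0$ with $\beta_k\varphi_k(x_k)=0$ and
$$\langle\xi_k+\beta_k\nabla\varphi_k(x_k),y-x_k\rangle\ge0,\quad\forall y\in D.$$
Hence $\langle\xi_k,y-x_k\rangle\ge0$ on $D\cap H_k$. Also $\{\varphi_k\le0\}\subseteq H_k$, so $H_k$ contains $x_k$ and $y_0$.

By (3.1) we may pass to a subsequence with $x_j\in H_k$ for all $j,k$. All its terms solve the problem on the single constraint set $D\cap\bigcap_kH_k$, which contains $y_0$. The subsequence is therefore bounded. □

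The first sweep separates the recession directions.

**Lemma 3.3.** *Let $D$ be admissible, contain no line, and satisfy $0\in\operatorname{ri}D$. Let $s,\ell$ be linear functionals with $s>0$ on $D_\infty\setminus\{0\}$. Choose $a$ with $s+a\ge1$ on $D$, and put*
$$D_t^\pm=\{x\in D\mid\pm(\ell(x)-ts(x))\le\sqrt{s(x)+a}\},\quad t\in\mathbb R.$$
*Then $\mu(D_t^+)$ is right continuous and $\mu(D_t^-)$ is left continuous in $t$.*

*Proof.* We have $s(x)\to+\infty$ as $|x|\to\infty$ in $D$, so $a$ exists. Let $t_k\downarrow t$ and $\varphi_k=\ell-t_ks-\sqrt{s+a}$. The origin is a Slater point for all these constraints, so $D^+_{t_k}\to D_t^+$. By Lemma 2.6(iii), it suffices to show that the sets $SOL(G,D^+_{t_k})$ are uniformly bounded.

Suppose not. Each of them is bounded, so along a subsequence there are $x_k\in SOL(G,D^+_{t_k})$ with $|x_k|\to\infty$. Then $r_k=\sqrt{s(x_k)+a}\to\infty$, and
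$$H_k=\Big\{y\ \Big|\ \ell(y)-t_ks(y)\le\frac{r_k}2+\frac{s(y)+a}{2r_k}\Big\}.$$
Every fixed point lies in $H_k$ for large $k$. If $k>j$ and $s(x_k)\ge0$, then $\varphi_j(x_k)\le\varphi_k(x_k)\le0$, so $x_k\in H_j$. This contradicts Lemma 3.2.

Replacing $(\ell,t)$ by $(-\ell,-t)$ gives the second assertion. □

The second sweep separates parallel lines.

**Lemma 3.4.** *Let $D$ be admissible with $D_\infty=\mathbb R_+d$ and $|d|=1$. Let $\ell$ be a linear functional, nonconstant on $D$, with $\ell(d)=0$. Put $I=\ell(\operatorname{ri}D)=(t_-,t_+)$. Then $f(t)=\mu(D\cap\{\ell\le t\})$ is left continuous on $I$ and tends to $\mu(D)$ as $t\uparrow t_+$.*

*Proof.* Put $s=\langle d,\cdot\rangle$. For $t_-<t\le+\infty$ and $0\le\tau\le1$, let
$$D(t,\tau)=\{x\in D\mid\ell(x)+\tau e^{-s(x)}\le t\}.$$
Take a point of $\operatorname{ri}D$ with $\ell<t$ and move it far in the direction $d$. This gives a Slater point for all $\tau$ and for all levels not less than $t$. We claim that $\mu(D(t_k,\tau_k))\to\mu(D(t,\tau))$ in the following two cases.

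(a) $t_k=t<+\infty$ and $0<\tau_k\to\tau$.

(b) $\tau_k=\tau=1$, and the finite levels $t_k$ increase to $t\le+\infty$.

In both cases the sets converge, so we again need only uniform boundedness of the solutions. Suppose that, along a subsequence, $x_k\in SOL(G,D(t_k,\tau_k))$ and $|x_k|\to\infty$. Then $x_k/|x_k|\to d$. Hence $s_k=s(x_k)\to\infty$ and $\ell(x_k)/s_k\to0$. The sets of Lemma 3.2 are
$$H_k=\{y\mid\ell(y)+\tau_ke^{-s_k}(1+s_k-s(y))\le t_k\}.$$

Fix $j$. Since $\tau_j>0$ and $\ell(x_k)=o(s_k)$, we have $x_k\in H_j$ for large $k$. In case (a), $\ell(x_j)<t$ and $e^{-s_k}(1+s_k-s_j)\to0$, so $x_j\in H_k$ for large $k$. In case (b), $x_j\in D(t_k,1)\subseteq H_k$ for $k\geq j$. Lemma 3.2 gives a contradiction, and the claim follows.

By (a), the integer $\mu(D(t,\tau))$ is continuous in $\tau\in[0,1]$. So $\mu(D(t,0))=\mu(D(t,1))$. By (b), this function of $t$ is left continuous on $(t_-,+\infty]$. It equals $f$ on $I$, and $D(t_+,0)=D$. □

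**Theorem 3.5.** *Let $D$ be a constraint set in a finite dimensional Euclidean space $E$, and let $G:D\to2^E$ be upper semi-continuous with nonempty compact convex values. Suppose that $D$ is admissible for $G$ and that $\mathcal L(G,D)$ is semialgebraic. Then*
$$\deg(G,D)=1+(-1)^{\dim D}\chi(\mathcal L(G,D)).$$
*In particular, if $D$ is admissible and $\mathcal L(G,D)=\emptyset$, then $\deg(G,D)=1$.*

*Proof.* Write $\mathcal L(D)=\mathcal L(G,D)$ and $n=\dim D$. We prove
$$\mu(D)=(-1)^{n-1}\chi(\mathcal L(D))\tag{3.2}$$
by lexicographic induction on $\big(\dim(D_\infty\cap-D_\infty),\ \dim D_\infty,\ n\big)$. After a translation, $0\in\operatorname{ri}D$. Each set to which we apply the induction hypothesis meets $\operatorname{ri}D$, and its set of lines is a semialgebraic part of $\mathcal L(D)$. There are five cases.

(a) *$D$ is bounded.* Both sides of (3.2) vanish.

(b) *$D=x+\mathbb R_+d$ is a ray.* For large $t$, the interval $\langle G(x+td),d\rangle$ does not contain zero, because the solution set is bounded. By upper semi-continuity it has a fixed sign.

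If the sign is positive, then $\mathcal L(D)=\emptyset$. The long segments $x+[0,k]d$ have the same solutions as $D$, so $\mu(D)=0$ by Lemma 2.6. If the sign is negative, then $\mathcal L(D)$ is one point. A far subray $D'$ has no solution, and Lemma 2.7 gives $\mu(D)=\mu(D')=1$.

(c) *$D_\infty=\mathbb R_+d$ and $n\ge2$.* Take $\ell$, $I$ and $f$ as in Lemma 3.4, and put $g(t)=\mu(D\cap\{\ell\ge t\})$. The same lemma for $-\ell$ shows that $g$ is right continuous and tends to $\mu(D)$ as $t\downarrow t_-$.

For $t\in I$, the section $D_t=D\cap\{\ell=t\}$ has recession cone $D_\infty$, dimension $n-1$, and relative interior $\operatorname{ri}D\cap\{\ell=t\}$. Hence $\mathcal L(D_t)$ is the fiber over $t$ of the mapping $(y,d)\mapsto\ell(y)$ from $\mathcal L(D)$ to $I$. By Lemma 2.7 and induction,
$$h(t):=f(t)+g(t)-\mu(D)=\mu(D_t)=(-1)^{n}\chi(\mathcal L(D_t)).$$
By Lemma 2.8, $h$ is a step function with integral $(-1)^n\chi(\mathcal L(D))$. By Lemma 2.9, with $f_*=g_*=\mu(D)$, the integral is $-\mu(D)$. This proves (3.2).

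(d) *$D$ contains no line and $\dim D_\infty\ge2$.* Use Lemma 3.3, with $\ell$ not proportional to $s$ on $D_\infty$. Put $f(t)=\mu(D_t^-)$ and $g(t)=\mu(D_t^+)$. The recession cone of $D_t^\pm$ is $D_\infty\cap\{\pm(\ell-ts)\le0\}$. So $D_t^-$ is bounded for $t$ near $+\infty$, and $D_t^+$ is bounded for $t$ near $-\infty$. Thus $f_*=g_*=0$.

We have $D=D_t^+\cup D_t^-$. The set $D_t=D_t^+\cap D_t^-$ has dimension $n$, and its recession cone $D_\infty\cap\{\ell=ts\}$ has smaller dimension than $D_\infty$. Moreover,
$$\operatorname{ri}D_t=\operatorname{ri}D\cap\{|\ell-ts|<\sqrt{s+a}\}.$$
A line $(y,d)$ that eventually lies in $\operatorname{ri}D$ has $s(d)>0$. It eventually lies in $\operatorname{ri}D_t$ exactly when $\ell(d)=ts(d)$. Hence $\mathcal L(D_t)$ is the fiber over $t$ of $(y,d)\mapsto\ell(d)/s(d)$. Now
$$f(t)+g(t)-\mu(D)=\mu(D_t)=(-1)^{n-1}\chi(\mathcal L(D_t)).$$
Integrating over $\mathbb R$ with Lemmas 2.8 and 2.9 gives (3.2).

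(e) *$D$ contains a line with direction $v$.* Choose $\ell$ with $\ell(v)\ne0$. Let $D^+$, $D^-$ and $D^0$ be the parts of $D$ where $\ell\ge0$, $\ell\le0$ and $\ell=0$. They have smaller lineality spaces, and their dimensions are $n$, $n$ and $n-1$. Their sets of lines partition $\mathcal L(D)$ according to the eventual sign of $\ell$. So (3.2) follows from $\mu(D)=\mu(D^+)+\mu(D^-)-\mu(D^0)$. □

**Remark 3.6.** The set $\mathcal L(G,D)$ is semialgebraic whenever the graph of $G$ over $D$ is. Theorem 3.5 resembles Morse's index formula [19], with lines in place of boundary points. Here only the eventual sign of $G$ along each line enters, with no uniformity from one line to another.

For single-valued mappings, admissibility can be replaced by a weak form of quasimonotonicity.

**Theorem 3.7.** *Let $D$ be a constraint set in a finite dimensional Euclidean space $E$, and let $G:D\to E$ be continuous. Suppose that:*

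(i) *every sequence in $D$ with $|x_k|\to\infty$ has indices $j\ne k$ with $\langle G(x_k),x_j-x_k\rangle\le0$;*

(ii) *every ray $y+\mathbb R_+d\subseteq\operatorname{ri}D$ contains a point $x$ with $\langle G(x),d\rangle>0$.*

*Then $SOL(G,D)\ne\emptyset$. If this set is bounded, then $\deg(G,D)=1$.*

*Proof.* We may assume that $0\in\operatorname{ri}D$ and that all solutions satisfy $|x|<\rho$. Let $G^0(x)$ be the projection of $G(x)$ onto the span of $D$. For $|x|\ge\rho$, both $|G^0(x)|$ and $R(x)=|x-\Pi_D(x-G(x))|$ are positive.

Write $\operatorname{ri}D$ as an increasing union of compact sets $A_n\subseteq\bar{\mathbf B}_n$. By (ii) and compactness, there are $T_n\geq 2n$ and $\eta_n>0$ such that
$$\max_{2n\le t\le T_n}\langle G(y+td),d\rangle\ge\eta_n,\quad\forall y\in A_n,\ \forall d\in D_\infty\text{ with }|d|=1.$$
Choose a continuous function $\theta$ on $D$ that vanishes for $|x|\le\rho$ and, for $|x|>\rho$, satisfies
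$$0<\theta(x)|x|<R(x),\qquad\theta(x)|x|^3\le|G^0(x)|,\qquad\theta(x)|x|<\eta_n\ \text{ if }n\le|x|\le n+T_n.$$
This is possible because each bounded set is subject to only finitely many of these bounds.

Put $\tilde G(x)=G(x)-\theta(x)x$. By the first bound, $\tilde G$ and $G$ have the same solutions on $D$. They agree near these solutions, so they have the same degree. By the third bound, $\mathcal L(\tilde G,D)=\emptyset$. In view of Theorem 3.5, it remains to show that $D$ is admissible for $\tilde G$.

Suppose that a constraint set $D'\subseteq D$ contains $y_0\in\operatorname{ri}D$, and that $x_k\in SOL(\tilde G,D')$ with $|x_k|\to\infty$. Put $u(x)=G^0(x)/|G^0(x)|$. We may assume that
$$x_k/|x_k|\to d\in D'_\infty,\qquad u(x_k)\to u,\qquad\langle u(x_k),x_k\rangle\to\gamma\in[-\infty,+\infty].\tag{3.3}$$
Testing with $x_k+d$ gives $\langle G(x_k),d\rangle\ge\theta(x_k)\langle x_k,d\rangle>0$ for large $k$. Testing with a fixed $w\in D'$ and using the second bound on $\theta$ gives $\langle u,w\rangle\ge\gamma$. Hence, for small $\varepsilon>0$, the point $y_1=y_0+\varepsilon u$ lies in $D$ and satisfies $\langle u,y_1\rangle>\gamma$.

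For large $k$, choose $x_k'$ on the open segment from $x_k$ to $y_1$. Take it so close to $x_k$ that $\langle G(x_k'),d\rangle>0$, that $|x_k'|\to\infty$, and that the limits (3.3) are unchanged.

Fix $j$. Since $\langle u,x_j'\rangle>\gamma$, we have $\langle G(x_k'),x_j'-x_k'\rangle>0$ for large $k$. Since $\langle G(x_j'),d\rangle>0$, we also have $\langle G(x_j'),x_k'-x_j'\rangle>0$ for large $k$. A subsequence of $\{x_k'\}$ therefore violates (i). □

**Remark 3.8.** Quasimonotonicity means that $\min\{\langle G(x),y-x\rangle,\langle G(y),x-y\rangle\}\le0$ for *every* pair $x,y$. Condition (i) asks this of only *one* pair in each sequence tending to infinity.

## 4 Results for GVVI(F, K) with Both F and K Being Perturbed

We return to the Banach space $X$. In this section $\Omega\supseteq K$ is a constraint set, for example $K$ itself or $K^{\bar\delta}$. The mapping $F:\Omega\to2^{L(X,Y)}$ is completely upper semi-continuous with nonempty compact convex values.

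Fix $\lambda\in C^+$ with $\|\lambda\|=1$ and put $G=\lambda\circ F$. Give each finite dimensional subspace $E\subseteq X$ an inner product. We write $G_E$ for the mapping on $\Omega\cap E$ obtained by restricting the functionals in $G(x)$ to $E$.

**Definition 4.1.** $GVVI(F,K)$ is *stable* if there is $r>0$ with the following property. For every weakly open set $V\supseteq SOL(F,K)$ there is $\varepsilon>0$ such that
$$SOL(F+p,K')\cap V\cap\bar{\mathbf B}_r\ne\emptyset$$
whenever

- $p:\Omega\to L(X,Y)$ is completely continuous with $\|p\|\le\varepsilon$ on $\Omega\cap\bar{\mathbf B}_r$, and
- $K'\subseteq\Omega$ is a constraint set with $K'\subseteq K^\varepsilon$ and $K\subseteq(K')^\varepsilon$.

A stable problem is in particular solvable. For $\Omega=K^{\bar\delta}$, the sets $K'$ include the small ball perturbations $K^\delta$ of [16]. The next two lemmas follow the usual Galerkin route from a nonzero degree to stability.

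**Lemma 4.2.** *Let $A\subseteq X$ be weakly compact and disjoint from $SOL(G,K)$. Then there are a nonempty finite set $P_A\subseteq K$ and $\varepsilon\in(0,1]$ such that $SOL(G+q,D)\cap A=\emptyset$ whenever $D\subseteq\Omega\cap K^\varepsilon$ is a constraint set, $P_A\subseteq D^\varepsilon$, and $q:D\to X^*$ satisfies $\|q\|\le\varepsilon$ on $A\cap D$.*

*Proof.* The graph of $G$ over $A\cap K$ is compact. So there is a nonempty finite set $P_A\subseteq K$ with $\min_{y\in P_A}\langle\xi,y-x\rangle<0$ at every point $(x,\xi)$ of this graph.

If no $\varepsilon$ works, take $\varepsilon_k\to0$ and corresponding solutions $x_k\in A$ with $\xi_k\in G(x_k)$. Along a subsequence, $x_k\rightharpoonup x\in A\cap K$ and $\xi_k\to\xi\in G(x)$. For $y\in P_A$, test the $k$th problem with a point within $\varepsilon_k$ of $y$. In the limit, $\langle\xi,y-x\rangle\ge0$ for all $y\in P_A$, a contradiction. □

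**Lemma 4.3.** *Let $K$ satisfy $(W)$, and let $SOL(G,K)\subseteq U=\{x\mid|Sx|<m\}$ with $m>0$. Suppose that every finite subset of $X$ lies in a finite dimensional subspace $E$ for which*
$$i(E)=\deg(G_E,K\cap E,U\cap E)$$
*is defined and nonzero. Then $GVI(G,K)$ is solvable and $GVVI(F,K)$ is stable.*

*Proof.* Put $r=m+c+1+\|S\|$. By $(W)$, every $x\in K+\bar{\mathbf B}_1$ with $|Sx|\le m$ lies in $\bar{\mathbf B}_r$. Given $V$, apply Lemma 4.2 to $A=\bar{\mathbf B}_r\setminus(V\cap U)$. Let $p$ and $K'$ be as in Definition 4.1 for the resulting $\varepsilon$, and put $q=\lambda\circ p$. Choose a finite set $P'\subseteq K'$ with $P_A\subseteq P'+\bar{\mathbf B}_\varepsilon$. Choose $\rho>r$ with $P_A\cup P'\subseteq\bar{\mathbf B}_\rho$.

Let $T\subseteq K'$ be finite, and take $E\supseteq P_A\cup P'\cup T$ with $i(E)\ne0$. For $\tau\in[0,1]$ put
$$D_\tau=(1-\tau)(K\cap E\cap\bar{\mathbf B}_\rho)+\tau(K'\cap E\cap\bar{\mathbf B}_\rho).$$
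Lemma 4.2 applies to $(G+\tau q,D_\tau)$, so none of these problems has a solution with $|Sx|=m$. The set of pairs $(\tau,x)$ with $x$ a solution is compact. Hence the solutions in $U$ stay in a compact subset of $U\cap E$. By Lemma 2.6, $\deg(G_E+\tau q_E,D_\tau,U\cap E)$ is constant and equal to $i(E)$.

So $GVI(G+q,D_1)$ has a solution $x\in U$. Since $\|x\|\le r<\rho$, it solves the problem on $K'\cap E$, which contains $T$. Thus the compact sets
$$\{(x,\xi)\mid x\in K'\cap\bar{\mathbf B}_r,\ \xi\in G(x),\ \langle\xi+q(x),y-x\rangle\ge0\},\quad y\in K',$$
have the finite intersection property. A common point gives a solution of $GVI(G+q,K')$ in $\bar{\mathbf B}_r$. By Lemma 4.2 it lies in $V$, and by (2.1) it solves $GVVI(F+p,K')$. The choice $p=0$, $K'=K$ shows that $GVI(G,K)$ is solvable. □

**Theorem 4.4.** *Let $K\subseteq\Omega$ be constraint sets in a real reflexive Banach space $X$. Suppose that $K$ satisfies $(W)$, as it does when it is finite dimensional or $\operatorname{int}barr(K)\ne\emptyset$. Let $F:\Omega\to2^{L(X,Y)}$ be completely upper semi-continuous with nonempty compact convex values. Then the following statements are equivalent:*

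(i) *$SOL(F,D)$ is nonempty and bounded for every constraint set $D\subseteq K$.*

(ii) *The solution sets are hereditarily bounded on $K$, and $SOL(F,D)\ne\emptyset$ for every ray $D\subseteq K$.*

(iii) *Condition $(C_0)$ holds, and every ray $y+\mathbb R_+d\subseteq K$ contains a point $x$ such that $\langle\xi,d\rangle\notin-\operatorname{int}C$ for some $\xi\in F(x)$.*

(iv) *For every constraint set $D\subseteq K$, the set $SOL(F,D)$ is bounded and $GVVI(F,D)$ is stable.*

*Proof.* The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. For (ii)$\Rightarrow$(iii), use Lemma 2.4 and test a solution $x$ on the ray with $x+d$.

Assume (iii). By Lemma 2.4 and (2.1), the solution sets of both $F$ and $G$ are hereditarily bounded. Since (iii) and $(W)$ pass to subsets, it suffices to prove stability on $K$.

*Step 1: finite dimensional sections.* Let $y+\mathbb R_+d\subseteq K$ be a ray. Its far points do not solve the vector problem on it. So, for some $t_0$, the set
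$$\{\langle\xi,d\rangle\mid t\ge t_0,\ \xi\in F(y+td)\}$$
lies in the union of the disjoint open sets $\operatorname{int}C$ and $-\operatorname{int}C$. This set is connected, because $F$ is upper semi-continuous with convex values. By (iii), applied to the subray $t\geq t_0$, it lies in $\operatorname{int}C$.

Consequently $\mathcal L(G_E,K\cap E)=\emptyset$ for every finite dimensional subspace $E$ meeting $K$. Theorem 3.5 gives
$$\deg(G_E,K\cap E)=1.\tag{4.1}$$
Choose $m>0$ with $SOL(G,K)\subseteq U=\{x\mid|Sx|<m\}$. We verify the hypothesis of Lemma 4.3 by contradiction. Suppose that there is a finite set $P_0$ such that $i(E)=0$ whenever $E\supseteq P_0$ and $i(E)$ is defined.

*Step 2: remote points with a strict inequality.* Let $P\subseteq K$ and $\Delta\subseteq K_\infty$ be nonempty finite sets, and let $\rho>0$. We claim that there are $x\in K$ and $\xi\in G(x)$ with $|Sx|>\rho$ such that
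$$\langle\xi,y-x\rangle\ge0\ \ \forall y\in P,\qquad\langle\xi,d\rangle>0\ \ \forall d\in\Delta\text{ with }Sx\cdot Sd>0.\tag{4.2}$$

The polyhedron $M=co\,P+\operatorname{cone}\Delta$ lies in $K$. So there is $m'>\max\{m,\rho\}$ with $|Sx|<m'$ on $SOL(G,M)$. Apply Lemma 4.2 to the weakly compact set $A=\{x\in K\mid m\le|Sx|\le m'\}$. Let $E$ be the span of $P_0\cup P_A\cup P\cup\Delta$. Then $GVI(G,K\cap E)$ has no solution in $A$. Hence $i(E)$ is defined, and so it is zero.

By (4.1) and additivity, the compact set
$$Z=\{x\in SOL(G,K\cap E)\mid|Sx|>m'\}$$
carries degree one. It is disjoint from $M$, because a point of $Z\cap M$ would solve $GVI(G,M)$. Let $O\subseteq E$ be a bounded open neighborhood of $Z$ whose closure misses $M$ and lies in $\{|Sx|>m'\}$.

Using the inner product $(\cdot\mid\cdot)$ of $E$, define $n(x)\in E^*$ by
$$\langle n(x),v\rangle=(\Pi_Mx-x\mid v)+\eta\,Sx\cdot Sv.$$
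For $y\in P$ we have $(\Pi_Mx-x\mid y-x)\ge|\Pi_Mx-x|^2$, which is bounded away from zero on $O$. For $d\in\Delta$ we have $(\Pi_Mx-x\mid d)\ge0$. So, for small $\eta>0$ and all $x\in O$,
$$\langle n(x),y-x\rangle\ge0\ \ \forall y\in P,\qquad\langle n(x),d\rangle\ge\eta\,Sx\cdot Sd\ \ \forall d\in\Delta.$$

As $\theta\downarrow0$, the solutions of $GVI(G_E-\theta n,K\cap E)$ in the closure of $O$ accumulate only in $Z$. By Lemma 2.6, this problem has a solution $x\in O$ for some $\theta>0$. Thus some $\xi\in G(x)$ satisfies
$$\langle\xi,y-x\rangle\ge\theta\langle n(x),y-x\rangle,\quad\forall y\in K\cap E.$$
Taking $y\in P$, and then $y=x+d$ with $d\in\Delta$, proves (4.2).

*Step 3: an unbounded solution set.* Direct the triples $\iota=(P,\Delta,\rho)$ by inclusion of the sets and by the size of $\rho$. Step 2 gives a net $(x_\iota,\xi_\iota)$ with $\|x_\iota\|\to\infty$. Along a subnet, $x_\iota/\|x_\iota\|\rightharpoonup d\in K_\infty$. Since $S$ has finite rank, $(W)$ gives $|Sd|\ge1$. Eventually $d\in\Delta$ and $Sx_\iota\cdot Sd>0$, so $\langle\xi_\iota,d\rangle>0$ by (4.2).

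We now select pairs $(x_k,\xi_k)$ from this subnet, each with $\langle\xi_k,d\rangle>0$. Suppose that the first $k-1$ have been chosen. For $j<k$ we have $\langle\xi_j,x_\iota-x_j\rangle\to+\infty$. Also, $P$ eventually contains $x_1,\dots,x_{k-1}$. So the next pair can be chosen with $\|x_k\|\ge k$ and
$$\langle\xi_j,x_k-x_j\rangle\ge0,\qquad\langle\xi_k,x_j-x_k\rangle\ge0,\quad\forall j<k.$$
All $x_k$ solve the scalar problem on the closed convex hull of the sequence. This contradicts hereditary boundedness. Hence Lemma 4.3 applies, and (iv) follows. □

**Remark 4.5.** The conditions in (iii) concern $K$ only, although the perturbed sets may leave $K$. The functional $\lambda$ in the proof was arbitrary, so under these conditions every scalarization is solvable. If some $\lambda\in C^+$ is positive on $C\setminus\{0\}$, we obtain $x\in K$ and $\xi\in F(x)$ with $\langle\xi,y-x\rangle\notin-C\setminus\{0\}$ for all $y\in K$.

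Lemma 4.3 with $E=X$, together with Theorems 3.5 and 3.7, also gives criteria that involve a single scalarization.

**Corollary 4.6.** *Let $X$ be a finite dimensional Euclidean space, and let $F$ and $G=\lambda\circ F$ be as at the start of this section. Then $GVVI(F,K)$ is stable in each of the following cases:*

(i) *$K$ is admissible for $G$, the set $\mathcal L(G,K)$ is semialgebraic, and $\chi(\mathcal L(G,K))\ne(-1)^{\dim K+1}$.*

(ii) *$G$ is single-valued, satisfies the hypotheses of Theorem 3.7 on $K$, and $SOL(G,K)$ is bounded.*

The following examples are scalar. The first shows that Theorem 4.4 cannot be deduced by verifying $(C_1)$ or $(C_2)$.

**Example 4.7.** Let $K=\mathbb R^2$, with standard basis $e_1,e_2$. For $x=(a,b)$ put
$$\beta=\max\{0,\min\{3-|a-b^2|,\ b-2\}\},$$
$$F(x)=\begin{cases}(1-\beta)x+\beta e_2,&0\le\beta\le1,\\(2-\beta)e_2-(\beta-1)e_1,&1\le\beta\le2,\\-(3-\beta)e_1-(\beta-2)e_2,&2\le\beta\le3.\end{cases}$$
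The mapping $F=(F_1,F_2)$ is continuous and is the identity outside $\Lambda=\{\beta>0\}$. On $\Lambda$ it has no zero and never satisfies $F_1>0>F_2$. Each ray meets $\Lambda$ in a bounded set, so the ray condition of Theorem 4.4(iii) holds.

To check $(C_0)$, take a sequence tending to infinity. If two distinct terms lie outside $\Lambda$, use the strict monotonicity of the identity. Otherwise there are three terms $x,y,z\in\Lambda$ with increasing coordinates, such that the slopes $\sigma_1$ of $[x,y]$ and $\sigma_2$ of $[y,z]$ satisfy $\sigma_1>\sigma_2>0$. If $\langle F(y),x-y\rangle$ and $\langle F(y),z-y\rangle$ were both nonnegative, then
$$F_1(y)+\sigma_1F_2(y)\le0\le F_1(y)+\sigma_2F_2(y).$$
This forces $F(y)=0$ or $F_1(y)>0>F_2(y)$, and both are excluded. So all statements of Theorem 4.4 hold.

Now take any norm on $\mathbb R^2$. Every large sphere contains an arc along which $\beta$ passes from $1$ to $3$ within $[1,3]$. On this arc the direction of $x$ is close to $e_1$, so all nonzero outer normals to the ball have positive first coordinate. Meanwhile $-F$ turns through the right half-plane from $-e_2$ to $e_2$. By connectedness, $-F(x)$ is an outer normal at some point $x$ of the arc. There $\langle F(x),y-x\rangle>0$ whenever $\|y\|<\|x\|$. Hence both $(C_1)$ and $(C_2)$ fail.

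**Example 4.8.** Boundedness on polyhedra does not suffice in Theorem 4.4(ii). Let $\Gamma=\{(b^2,b)\mid b\ge0\}$, and let $\vartheta$ be a continuous branch of the polar angle on $\mathbb R^2\setminus\Gamma$. This branch is bounded. Put $\omega(x)=\vartheta(x)\min\{1,\operatorname{dist}(x,\Gamma)\}$, with $\omega=0$ on $\Gamma$, and let $F=(\cos\omega,\sin\omega)$.

Then $F$ is continuous and equals $x/|x|$ far along each ray, so the problem is solvable on every ray. Since $F$ has no zero, the solutions on a polyhedron lie on its boundary, which is a finite union of segments and rays. They therefore form a bounded set. Yet there is no solution on $\mathbb R^2$.

**Example 4.9.** Condition $(W)$ cannot be omitted. Let $K$ be the positive cone of $\ell_2$ and $F(x)=((x_i-1)/i)_{i\ge1}$. This mapping is completely continuous and strictly monotone, so each solution set has at most one point. The problem is solvable on every ray, since $\langle F(x+td),d\rangle\to+\infty$. A solution on $K$ would satisfy $x_i\ge1$ for all $i$, which is impossible.

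**Remark 4.10.** Theorems 3.4 and 4.1 of [16] give solvability under nonlinear perturbations in finite dimensions, assuming $(C_1)$. Theorem 4.4 gives it in reflexive spaces under $(W)$, for all small Hausdorff perturbations of the set, and without $(C_1)$. It does not contain those theorems, because its hypothesis concerns all constraint sets in $K$. For instance, rotation by a right angle in the Euclidean plane satisfies $(C_1)$ but not $(C_0)$.

We do not assert that the whole perturbed solution set is bounded. The mapping $F(x)=x/(1+x^2)$ on $\mathbb R$ satisfies Theorem 4.4(i), yet an arbitrarily small perturbation cancels it near infinity.

## 5 Conclusion

For completely upper semi-continuous mappings with nonempty compact convex values, on constraint sets satisfying $(W)$ in a reflexive space, we have characterized nonemptiness and boundedness of the solution sets on all closed convex subsets. Once these solution sets are bounded, existence is decided on rays, and stability under simultaneous perturbation follows without monotonicity. In finite dimensions, the same boundedness hypothesis lets one read the degree from signs along lines whenever $\mathcal L(G,D)$ is semialgebraic. We do not know whether Theorem 3.7 extends to set-valued mappings, or to infinite dimensional sets satisfying $(W)$.
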